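# The Price of Policy Rollouts in Robust Predictive Safety Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**—A predictive safety filter can avoid the trajectory optimization of robust model predictive control (RMPC) by rolling out a state-feedback policy and verifying a tube around the rollout. This paper bounds the worst-case cost of that substitution for linear nominal dynamics with polytopic constraints. The *price* of a policy is the factor by which the disturbance set must shrink before the filter accepts every state-action pair that RMPC accepts. For additive disturbances, horizon $T$ and $n_c$ inequalities per stage, we give a continuous step-dependent policy with price at most $n_cT$. We construct time-invariant systems, independent of $T$, on which every continuous policy has price $\Omega(n_cT)$ and every deterministic policy has price $\Omega(n_cT/\log T)$. For additive disturbances and $n_u$ inputs, reaching price $\rho$ by sampling takes $\exp(\Theta(n_uT/\rho))$ rollouts in the worst case, for $\rho$ between 2 and a constant fraction of $n_u$. When the disturbance gain is affine in the state and action, price $n_cT^2$ is attainable, and one fixed system needs exponentially many rollouts in $T$ for every fixed price. Two small examples show that stationary policies, and exactly optimal discounted reach-avoid policies, admit no such upper bounds.

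## I. Introduction

A safety filter decides whether a proposed action leaves the system a safe way back to a terminal set. Under disturbances, predictive filters certify this with a nominal trajectory and a tube around it. RMPC-based filters optimize both objects online [2], [3].

Li et al. [1] take the nominal trajectory from a learned reach-avoid policy and optimize only the tube, using a second-order cone program (SOCP). In their pendulum example, this filter is much faster than RMPC and has nearly the same safe set. It is natural to ask whether better training can always close the remaining gap. Without disturbances it can, because dynamic programming provides a step-dependent policy whose rollout is feasible whenever any trajectory is.

With disturbances, the nominal trajectory must also leave room for the tube. The tube depends on the past, whereas the policy sees only the present nominal state. A policy must therefore reserve room for every tube that could accompany that state, and these reservations can consume a resource that is needed later.

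**Contribution**: We quantify this loss for linear nominal dynamics and polytopic constraints. RMPC and the rollout filter use the same tube test, that of [1], so the comparison isolates the effect of the rollout. Policies may depend on the prediction step.

1. For additive disturbances, the best worst-case price of a continuous policy is $\Theta(n_cT)$ (Theorems 1 and 3). The lower bound holds regardless of network size or training objective. Without continuity, it holds for deterministic policies up to a logarithmic factor.
2. For additive disturbances and $\rho$ between 2 and a constant fraction of $n_u$, the worst-case number of sampled rollouts needed for price $\rho$ is $\exp(\Theta(n_uT/\rho))$ (Theorems 2 and 4).
3. For an affine disturbance gain, price $n_cT^2$ is attainable. One fixed system with action-dependent uncertainty needs exponentially many rollouts in $T$ for each fixed price (Theorems 1 and 4).

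The lower bounds concern the worst state-action pair and do not estimate the volume lost. Section VII treats the stationary policies used in [1].

**Notation**: The $j$-th row of a matrix $M$ is $M^{j,:}$, and $x^+$ is the successor of $x$. Polytopes are bounded and may have empty interior. The vertex set of $\mathcal D$ is $\mathcal V_{\mathcal D}$. For a word $\lambda$, the part after position $n$ is $\lambda_{>n}$.

## II. Related Work

We review filters based on trajectory optimization, filters based on rollouts, known limits of policy classes, and the sources of our tools.

**Optimization-based Filters**: Wabersich and Zeilinger formulate safety filtering as a predictive control problem [2]. Leeman et al. optimize the tube controller through system level synthesis [3]. Chen et al. overbound state- and action-dependent uncertainty with a disturbance filter [4].

**Rollout-based Filters**: Li and Bastani verify tubes around backup trajectories [5]. Hsu et al. verify rollouts of an adversarially trained policy [6]. The closest work is [1], whose verification program we use. More recently, Yun et al. report a learned backup policy that covers about 98% of the Hamilton-Jacobi safe grid points in a unicycle example [7]. We know of no earlier upper or lower bound on the loss incurred by the best rollout policy.

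**Limits of Policy Classes**: Bertsimas et al. prove that affine feedback is optimal for a class of scalar problems [8]. Bertsimas and Goyal bound its loss in two-stage problems [9]. That loss is separate from ours, since both filters compared here use affine feedback. Haviv shows that Bellman's principle can fail in constrained Markov decision processes [10], which is a qualitative relative of our obstruction.

**Tools**: Our deterministic policy uses Sonnevend's analytic center [11], and Wills and Heath use barrier costs in predictive control [12]. Our randomized policy is a maximum-entropy policy [13], analyzed with a volume argument used by Blum and Kalai [14]. Our switch uses the folding idea behind compact polyhedral formulations [15], [16]. The subset-covering argument in Theorem 4 resembles advice bounds for online algorithms [17].

## III. Background

### A. System and Constraints

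We consider
$$x_{k+1}=Ax_k+Bu_k+g(x_k,u_k)d_k,\qquad d_k\in\varepsilon\mathcal D, \tag{1}$$
where $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$, $g$ is affine, $\mathcal D$ is a polytope and $0<\varepsilon\le1$. The disturbance is *additive* if $g$ is constant. The constraints are
$$(x_k,u_k)\in\mathcal Y\quad(0\le k<T),\qquad x_T\in\mathcal R,$$
where $\mathcal Y$ and $\mathcal R$ are polytopes given by at most $n_c$ inequalities each.

The setting of [1] has $\mathcal Y=\mathcal X\times\mathcal U$. To put a mixed constraint in that form, add an input $\tilde x$ and a state $e$ with $e^+=x-\tilde x$. Then require $e=0$ and $(\tilde x,u)\in\mathcal Y$. This forces $\tilde x=x$ throughout any feasible tube. The new state is always zero, so it gives a policy no information. Our lower bounds therefore also hold in the format of [1], with $O(n_x)$ additional states, inputs and inequalities.

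### B. Tube Verification

A *nominal trajectory* $\mathbf y=(z_0,v_0,\dots,z_{T-1},v_{T-1},z_T)$ satisfies $z_{k+1}=Az_k+Bv_k$. Index the scalar constraints at all times by $i$, and let $s_i(\mathbf y)$ denote their slacks.

The tube is described by causal system responses $\Phi=(\Phi_x,\Phi_u)$. Their block rows $\Phi_x^k,\Phi_u^k$ map normalized disturbances $\tilde w_0,\dots,\tilde w_{k-1}$ to the deviations at time $k$, and they vanish for $k=0$. If constraint $i$ reads $H_xx_k+H_uu_k\le h$, its tube width is
$$\omega_i(\Phi)=\|H_x\Phi_x^k+H_u\Phi_u^k\|_1 .$$
Let $\Pi_k$ select $\tilde w_k$, let $\Sigma_k=\operatorname{diag}(\sigma_{k,1},\dots,\sigma_{k,n_x})$, and put
$$\nu_{k,j,d}(\Phi)=\|\partial_x(g^{j,:}d)\,\Phi_x^k\|_1+\|\partial_u(g^{j,:}d)\,\Phi_u^k\|_1 .$$
We say that $\mathbf y$ *passes at scale* $\varepsilon$ if some $(\Phi,\Sigma)$ satisfies
$$\Phi_x^{k+1}=A\Phi_x^k+B\Phi_u^k+\Sigma_k\Pi_k, \tag{2a}$$
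$$\varepsilon\big(|g^{j,:}(z_k,v_k)d|+\nu_{k,j,d}(\Phi)\big)\le\sigma_{k,j}, \tag{2b}$$
$$\omega_i(\Phi)\le s_i(\mathbf y) \tag{2c}$$
for all $k<T$, all $i,j$, and all $d\in\mathcal V_{\mathcal D}$.

This is the condition $V_{\rm ra}^*\le0$ for the SOCP of [1]. Its cone constraints can be dropped because (1) has no linearization remainder. As in that program, entries of $\Sigma$ may be zero.

## IV. Problem Formulation

A *policy* is a sequence of maps $\pi_k:\mathbb R^{n_x}\to\mathbb R^{n_u}$ for $1\le k<T$. It is *stationary* if the maps coincide. Its rollout from a pair $(\bar x,\bar u)$ is the nominal trajectory with $(z_0,v_0)=(\bar x,\bar u)$ and $v_k=\pi_k(z_k)$ for $k\ge1$. A *randomized policy* instead draws $v_k$ from a Markov kernel $\pi_k(\cdot\mid z_k)$.

**Definition 1** (price). Let $\mathcal A^{\rm mpc}$ be the set of pairs from which some nominal trajectory passes at scale 1. A policy *achieves price* $\rho\ge1$ if its rollout from every pair in $\mathcal A^{\rm mpc}$ passes at scale $1/\rho$.

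A list of $K$ randomized policies, with repetitions allowed, achieves price $\rho$ if the following holds for every pair in $\mathcal A^{\rm mpc}$: with probability at least $1/2$, one of their $K$ rollouts passes at scale $1/\rho$.

Policies may be designed with full knowledge of the system, $T$ and $\rho$. The lower bounds use only the following consequence of a rollout passing the test.

**Lemma 1** (mirror condition). *Suppose $\mathbf y$ passes at scale $\varepsilon$, and let $d_0,\dots,d_{T-1}\in\varepsilon\mathcal D$. There is a trajectory $\tilde{\mathbf y}$ of*
$$x_{k+1}=Ax_k+Bu_k+g(z_k,v_k)d_k,$$
*with the same initial pair, such that both $\tilde{\mathbf y}$ and $2\mathbf y-\tilde{\mathbf y}$ satisfy all constraints.*

*In particular, suppose a constraint reads $|q|\le c$. If at some time $q=0$ on $\mathbf y$ and $q=\theta$ on $\tilde{\mathbf y}$, then $c\ge|\theta|$ on $\mathbf y$ at that time.*

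*Proof.* By (2b), we can write $g(z_k,v_k)d_k=\Sigma_k\tilde w_k$ with $\|\tilde w_k\|_\infty\le1$. Take $\tilde{\mathbf y}=\mathbf y+\Phi\tilde{\mathbf w}$ and apply (2a) and (2c). For the last statement, add the inequalities $\tilde c\ge|\theta|$ and $2c-\tilde c\ge|\theta|$. ∎

For additive disturbances, the mirror condition holds for any sound tube whose state-input cross-sections are symmetric about the rollout. Our additive lower bounds thus also cover centered ellipsoids and norm balls, even with nonlinear tube controllers.

## V. Rollout Policies with Guaranteed Price

### A. The Barrier Policy

Fix polytopes $\mathcal Y_1,\dots,\mathcal Y_{T-1}\subseteq\mathcal Y$. Let $\mathcal P_k(z)$ be the polytope of nominal trajectories on $[k,T]$ that start at $z$, lie in these stage sets and end in $\mathcal R$.

Suppose $\mathcal P_k(z)$ is nonempty. Among the original constraints from $\mathcal Y$ and $\mathcal R$ at times $k,\dots,T$, let $I_k(z)$ index those whose slack is not identically zero on $\mathcal P_k(z)$. The *center* of $\mathcal P_k(z)$ is the maximizer of
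$$\sum_{i\in I_k(z)}\ln s_i .$$
It is unique, because the slacks of bounded polytopes determine the trajectory.

The *barrier policy* takes $\pi_k(z)$ to be the first input of the center. The states with $\mathcal P_k(z)\ne\emptyset$ form a polytope, and we extend $\pi_k$ to other states by nearest-point projection onto it. If that polytope is empty, we use a constant map.

**Lemma 2** (properties of the center). *The barrier policy is continuous. If $\mathcal P_k(z)\neq\emptyset$, its rollout $\mathbf y$ from $z$ at time $k$ is the center of $\mathcal P_k(z)$, and*
$$s_i(\mathbf y^*)\le n_cT\,s_i(\mathbf y)\qquad\text{for all }\mathbf y^*\in\mathcal P_k(z)\text{ and all }i. \tag{3}$$

*Proof.* Let $\mathbf y$ be the center and $I=I_k(z)$. First-order optimality gives
$$\sum_{i\in I}\frac{s_i(\mathbf y^*)}{s_i(\mathbf y)}\le|I|\le n_cT .$$
The slacks outside $I$ vanish, so (3) follows.

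Let $z'$ be the next state of $\mathbf y$. Prefixing the first stage of $\mathbf y$ to any element of $\mathcal P_{k+1}(z')$ gives an element of $\mathcal P_k(z)$. Hence the slacks outside $I$ vanish on $\mathcal P_{k+1}(z')$, while those in $I$ are positive on the tail of $\mathbf y$. The two index sets therefore agree after time $k$. The tail must be the center of $\mathcal P_{k+1}(z')$, since a better tail would improve $\mathbf y$. By induction, the rollout equals $\mathbf y$.

For continuity, let $z^n\to z$ within the domain. Pass to a subsequence on which the centers $\mathbf y^n$ converge to some $\mathbf y'\in\mathcal P_k(z)$. Take $\mathbf y^\circ$ in the relative interior of $\mathcal P_k(z)$, and set
$$\hat{\mathbf y}^n=\mathbf y^\circ+\mathbf y^n-\mathbf y' .$$
Each defining inequality is either strict at $\mathbf y^\circ$ or tight on all of $\mathcal P_k(z)$. In the second case, it has the same slack at $\hat{\mathbf y}^n$ as at $\mathbf y^n$. Thus, for large $n$, we have $\hat{\mathbf y}^n\in\mathcal P_k(z^n)$ and $I\subseteq I_k(z^n)$.

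The objective terms outside $I$ agree at $\hat{\mathbf y}^n$ and $\mathbf y^n$. Optimality of $\mathbf y^n$ therefore gives
$$\prod_{i\in I}s_i(\mathbf y^n)\ge\prod_{i\in I}s_i(\hat{\mathbf y}^n).$$
In the limit, $\prod_{i\in I}s_i(\mathbf y')\ge\prod_{i\in I}s_i(\mathbf y^\circ)$. Since the relative interior is dense, $\mathbf y'$ is the center. ∎

**Theorem 1** (price of the barrier policy). *Every system (1) has a continuous step-dependent policy that achieves price $n_cT^2$. If the disturbance is additive, it has one that achieves price $n_cT$.*

*Proof.* Suppose first that $g$ is constant, and take $\mathcal Y_k=\mathcal Y$. Given a pair in $\mathcal A^{\rm mpc}$, let $\mathbf y^*$ pass at scale 1 with certificate $(\Phi,\Sigma)$. By (3), the certificate $(\Phi,\Sigma)/(n_cT)$ works for the rollout at scale $1/(n_cT)$.

For affine $g$, let $\mathcal Y_k$ be the set of pairs that RMPC accepts with horizon $T-k$. This is a polytope, because (2) is jointly polyhedral in $(\mathbf y,\Phi,\Sigma)$. Every tail of a passing trajectory also passes, as one sees by deleting the response columns of earlier disturbances. Hence a trajectory on $[\ell,T]$ that passes at scale 1 lies in all the later stage sets $\mathcal Y_k$.

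Let $\mathbf y$ be the rollout from a pair in $\mathcal A^{\rm mpc}$. For each $0\le\ell<T$, its pair $(z_\ell,v_\ell)$ starts a trajectory on $[\ell,T]$ that passes at scale 1. Let $(\Phi^{(\ell)},\Sigma^{(\ell)})$ be its certificate, padded with zeros. The tail of that trajectory belongs to $\mathcal P_{\ell+1}(z_{\ell+1})$, so (3) gives
$$\omega_i(\Phi^{(\ell)})\le n_cT\,s_i(\mathbf y)\qquad\text{for all }i .$$
Now set
$$\varepsilon=\frac1{n_cT^2},\qquad(\Phi,\Sigma)=\varepsilon\sum_{\ell=0}^{T-1}(\Phi^{(\ell)},\Sigma^{(\ell)}).$$
Linearity gives (2a), and the triangle inequality gives (2c). Finally,
$$\sigma_{k,j}\ge\varepsilon|g^{j,:}(z_k,v_k)d|+\varepsilon\sum_{\ell<k}\nu_{k,j,d}(\Phi^{(\ell)})\ge\varepsilon|g^{j,:}(z_k,v_k)d|+\nu_{k,j,d}(\Phi).$$
This implies (2b), since $\varepsilon\le1$. ∎

In the additive case, the policy does not depend on $g$ or $\mathcal D$. Wherever strictly feasible trajectories exist, it solves an ordinary finite-horizon Bellman equation with stage cost $-\sum_i\ln s_i$.

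### B. The Maximum-Entropy Policy

**Theorem 2** (sampled rollouts). *For additive disturbances, there is a randomized step-dependent policy with the following property. For every $\rho>1$ and every pair in $\mathcal A^{\rm mpc}$, its rollout passes at scale $1/\rho$ with probability at least $(1-1/\rho)^{n_uT}$. In particular, $\lceil4^{n_uT/\rho}\rceil$ independent rollouts achieve any price $\rho\ge2$.*

*Proof.* Take $\mathcal Y_k=\mathcal Y$. Let $\pi_k(\cdot\mid z)$ be the law of the first input under the uniform distribution on $\mathcal P_k(z)$, taken within its affine hull. Use any fixed law where $\mathcal P_k(z)$ is empty. Over the relative interior of each face of the domain, these polytopes have parallel affine hulls and vary continuously, so the kernel is measurable.

By Fubini's theorem, conditionally on the first input $v$, the remaining trajectory is almost surely uniform on $\mathcal P_{k+1}(Az+Bv)$. Backward induction shows that the rollout from $z_1$ is uniform on $\mathcal P=\mathcal P_1(z_1)$.

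Let $\mathbf y^*\in\mathcal P$ be the tail of a trajectory that passes at scale 1. The rollout lies in
$$\rho^{-1}\mathbf y^*+(1-\rho^{-1})\mathcal P$$
with probability $(1-1/\rho)^{\dim\mathcal P}$, and $\dim\mathcal P\le n_uT$. On this event, every slack is at least $s_i(\mathbf y^*)/\rho$, so the original certificate divided by $\rho$ works.

For $\rho\ge2$, we have $1-1/\rho\ge4^{-1/\rho}$. The stated number of rollouts therefore succeeds with probability at least $1-1/e$. ∎

## VI. Lower Bounds for Rollout Policies

### A. A Programmable Switch

We first store an arbitrary schedule in two states of a linear system, so that each bit is erased after use.

Let $\xi$ be a state coordinate or zero. A *switch on* $\xi$ has states $a\in[0,1]$ and $b\in[0,2]$, and inputs $\alpha\in[0,1]$ and $o\in\mathbb R$. Its dynamics and remaining constraints are
$$a^+=\alpha,\qquad b^+=9(b-\alpha),$$
$$|o|\le\kappa^0:=3a-\alpha,\qquad|\xi-o|\le\kappa^1:=3-3a-\alpha .$$
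Its terminal constraint is $a=b=0$.

For a word $\beta_0,\dots,\beta_{T-1}\in\{0,1\}$, set $a_T^*=b_T^*=0$ and define backward
$$a_k^*=\begin{cases}a_{k+1}^*/3,&\beta_k=0,\\1-a_{k+1}^*/3,&\beta_k=1,\end{cases}\qquad b_k^*=a_{k+1}^*+b_{k+1}^*/9 .$$
These values obey the state bounds. The state $(a_k^*,b_k^*)$ depends only on $\beta_k,\dots,\beta_{T-1}$.

**Lemma 3** (forced switching). *Consider any trajectory that starts at $(a_0^*,b_0^*)$ and satisfies the switch constraints, including the terminal one. At every time $k<T$,*
$$(a_k,b_k)=(a_k^*,b_k^*),\qquad\kappa_k^{\beta_k}=0,\qquad\kappa_k^{1-\beta_k}\ge1,\qquad o_k=\beta_k\xi_k .$$
*Conversely, $\alpha_k=a_{k+1}^*$ and $o_k=\beta_k\xi_k$ satisfy the switch constraints whenever $|\xi_k|\le1$.*

*Proof.* Let $\tau(a)=\min\{3a,3-3a\}$, so that $a_{k+1}^*=\tau(a_k^*)$. The constraints give $e_k:=\tau(a_k)-a_{k+1}\ge0$. Put $\delta_k=a_k-a_k^*$. Since $\tau$ is 3-Lipschitz,
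$$\delta_0=0,\qquad\delta_{k+1}=\ell_k\delta_k-e_k\quad\text{for some }|\ell_k|\le3 .$$
The condition $b_T=0$ means $b_0=\sum_{k<T}9^{-k}a_{k+1}$, and the starred trajectory satisfies the same identity. Therefore
$$0=\sum_{k<T}9^{-k}\delta_{k+1}=-\sum_{j<T}9^{-j}e_j\sum_{k=j}^{T-1}\ \prod_{i=j+1}^{k}\frac{\ell_i}{9}.$$
Each inner sum is at least $1-\sum_{i\ge1}3^{-i}=1/2$. Hence every $e_j$ vanishes, and the switch states are the starred ones.

Substitution gives $\kappa_k^{\beta_k}=0$ and $\kappa_k^{1-\beta_k}=3-2a_{k+1}^*\ge1$. The statements about $o_k$ follow. ∎

The systems built from switches share the following conventions.

- We take $\mathcal D=[-1,1]$ and include a state $w\in[-1,1]$ with $w^+=d$.
- The target sets all switch states and all states named $q$ to zero. Other states keep their stated bounds. The zero input makes the target robustly invariant, so the terminal assumption of [1] holds.
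- An initial pair is specified by one word per switch, using $(a_0,b_0,\alpha_0)=(a_0^*,b_0^*,a_1^*)$. Unspecified bits, states and inputs are zero.
- RMPC certificates use the feedback $o_k=\beta_k\xi_k$, no feedback on other inputs, and the smallest $\Sigma$ allowed by (2b).
- We apply Lemma 1 with $d_k=1/\rho$ for all $k$. Lemma 3 then applies to both $\mathbf y$ and $\tilde{\mathbf y}$.

### B. One Rollout

For $m\ge1$, we define a system $\mathsf S_m$ in which $m$ channels draw on one fuel tank. It has the following $2m+2$ switches.

| Switch | Signal | Role |
|---|---|---|
| $S$ | $w$ | samples one disturbance |
| $L_i$, $1\le i\le m$ | $\zeta$ | loads the attenuated sample into channel $i$ |
| $E_i$, $1\le i\le m$ | $p_i$ | releases the stored sample |
| $F$ | $0$ | opens the tank |

Besides the switch variables and $w$, the states are $\zeta,p_i,q_i,r$ and the inputs are $c_1,\dots,c_m$. They obey
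$$\zeta^+=\tfrac12\zeta+o^S,\qquad p_i^+=p_i+o^{L_i}-o^{E_i},\qquad q_i^+=o^{E_i},\qquad r^+=r-\sum_ic_i,$$
$$|\zeta|\le1,\qquad|p_i|\le1,\qquad|q_i|\le c_i,\qquad\sum_ic_i\le\kappa^0(F),\qquad0\le r\le1 .$$
Here $r$ is the fuel, and $c_i$ is the amount spent against the load $q_i$. The system has a scalar additive disturbance and $\Theta(m)$ states, inputs and inequalities. It does not depend on $T$.

**Theorem 3** (price of any policy). *Let $m\ge1$ and $T\ge7$. Suppose a deterministic step-dependent policy achieves price $\rho$ on $\mathsf S_m$.*

1. *If the policy is continuous, then $\rho\ge mT/18$.*
2. *In all cases, $\rho\ge mT/\big(18(1+\ln T)\big)$.*

*Proof.* Put $H=\lfloor(T-4)/3\rfloor\ge T/9$ and $\eta=m/(2\rho)$. For $1\le n\le H$, call time $k_n=2H+3+n$ *round* $n$. Note that $k_H\le T-1$.

*Step 1: initial pairs.* Choose

- an initial fuel level $\bar r\in[4^{-H},1]$;
- a channel $i$;
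- a nonzero word $\lambda\in\{0,1\}^H$, whose first 1 is at position $n^*$;
- an opening round $n_0\le n^*$.

Let $2^{-j}$ be the largest power of two not exceeding $\bar r$, so that $0\le j\le2H$. Give $S$ a single 1 at time $2H+1-j$, and give $L_i$ a single 1 at time $2H+2$. Give every release switch the bit $\lambda_n$ at time $k_n-1$. Give $F$ the bit 1 from time $k_{n_0}$ onward.

By Lemma 3, the value $2^{-j}d_{2H-j}$ reaches $p_i$ at time $2H+3$. The first release empties $p_i$. Thus $q_i=2^{-j}d_{2H-j}$ in round $n^*$, and all loads vanish otherwise. RMPC passes by setting $c_i=2^{-j}\le\bar r$ in that round and spending nothing else. Every such pair therefore belongs to $\mathcal A^{\rm mpc}$.

*Step 2: what the policy must spend.* By assumption, all these rollouts pass at scale $1/\rho$. On each of them, the nominal values of $w$, $\zeta$, $p$ and $q$ are zero, and no fuel is spent before round $n_0$.

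In a round $n\ge n_0$, Lemma 3 shows that the nominal state is determined by $n$, the current fuel $r$ and $\lambda_{>n}$. Let $C_n(r,\lambda_{>n})$ be the total spending that the policy orders in this state. The fuel levels satisfy
$$r_{n_0}=\bar r,\qquad r_{n+1}=r_n-C_n(r_n,\lambda_{>n}),\qquad0\le r_{n+1}\le r_n. \tag{4}$$

The $m$ choices of channel give the same rollout from round $n_0$ onward. Lemma 1 therefore forces $c_i\ge2^{-j}/\rho$ in round $n^*$ for every $i$. Summing over $i$ gives
$$C_{n^*}(r_{n^*},\lambda_{>n^*})\ge\eta\bar r. \tag{5}$$

*Step 3: arbitrary policies.* Taking $n_0=n^*$ in (5) gives
$$C_n(r,\mu)\ge\eta r\qquad\text{for all }n,\ \mu\in\{0,1\}^{H-n},\ r\in[4^{-H},1]. \tag{6}$$
Now take $n_0=1$, $\bar r=1$ and $\lambda=(0,\dots,0,1)$. By (4) and (5), we have $1\ge r_n\ge r_H\ge\eta$ for all $n\le H$.

If $\eta>1/H$, then (6) applies in every round, so
$$\eta\le(1-\eta)^{H-1}\le e^{1-\eta H}.$$
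It follows that $e^{\eta H}\le e/\eta<eH$. Thus $\eta H\le1+\ln H$ in all cases, which proves part 2.

*Step 4: continuous policies.* The idea is that spending forced in earlier rounds makes the requirement (5) a growing fraction of the remaining fuel. Suppose $\eta>1/H$, and define
$$U_1=\frac1H,\qquad U_n=U_{n-1}\,\frac{H-n+1}{H}.$$
These numbers decrease, and $U_H=H!/H^{H+1}\ge e^{-H}/H\ge4^{-H}$. We prove by induction on $n$ that
$$C_n(r,\mu)>\frac{r}{H-n+1}\qquad\text{for all }\mu\in\{0,1\}^{H-n},\ r\in[4^{-H},U_n]. \tag{7}$$

Fix $n$, $\mu$ and $r$. Take $n_0=1$, and let $\lambda$ consist of $n-1$ zeros, a 1, and then $\mu$. The fuel $r_n$ is a continuous function of $\bar r\in[4^{-H},1]$. At $\bar r=4^{-H}$, it is at most $r$. At $\bar r=1$, it is at least $\eta>1/H\ge r$, by (4) and (5). Hence some $\bar r$ gives $r_n=r$. We claim that this value satisfies
$$\bar r\ge\frac{H}{H-n+1}\,r. \tag{8}$$

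For $n=1$, this is immediate. For $n>1$ and $\bar r>U_{n-1}$, it follows from $r\le U_n$. In the remaining case, every earlier round $t<n$ has $r_t\in[r,\bar r]\subseteq[4^{-H},U_t]$. The induction hypothesis then gives
$$r\le\bar r\prod_{t=1}^{n-1}\frac{H-t}{H-t+1}=\bar r\,\frac{H-n+1}{H}.$$
This proves (8). Combining (5), (8) and $\eta>1/H$ proves (7).

For $n=H$, we have constructed a passing rollout on which $C_H>r_H$. This contradicts (4). Therefore $\eta\le1/H$, and $\rho\ge mH/2\ge mT/18$. ∎

Together, Theorems 1 and 3 give the order $n_cT$ for continuous policies under additive disturbances. On the single system $\mathsf S_1$, the best such price already grows linearly with the horizon.

The trajectories that pass at a given scale form a polytope, so the pairs accepted under a continuous policy form a closed set. A policy that misses one pair therefore misses a relatively open subset of $\mathcal A^{\rm mpc}$.

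### C. Many Rollouts

**Theorem 4** (number of rollouts). *Let $T\ge7$. The following bounds hold for arbitrary randomized step-dependent policies.*

1. *For every $m\ge2$, there is a system with a scalar additive disturbance and $\Theta(m)$ states, inputs and inequalities on which achieving any price $\rho\in[1,m/2]$ requires*
$$K\ge2^{\,m(T-2)/(4\rho)-1}.$$
2. *There is a fixed system (1) with action-dependent uncertainty on which achieving any price $\rho\ge1$ requires*
$$K\ge2^{\,\lfloor(T-2)/\lceil2\rho^2\rceil\rfloor-1}.$$

*The systems do not depend on $T$ or $\rho$.*

*Proof.* In each part, we draw a random pair from $\mathcal A^{\rm mpc}$ and bound the probability that one policy's rollout passes. A union bound then gives the claim for $K$ policies.

*Part 1.* Use $m$ switches on $w$, with outputs $o_1,\dots,o_m$, and set
$$q_i^+=o_i,\qquad r^+=r\in[0,m],\qquad|q_i|\le c_i,\qquad\sum_ic_i\le r .$$
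Start with $r=j:=\lfloor m/(2\rho)\rfloor\ge m/(4\rho)$. Draw independent uniform $j$-element subsets $S_1,\dots,S_{T-2}$ of $\{1,\dots,m\}$. Switch $i$ has bit 1 at time $k$ exactly when $i\in S_k$. RMPC passes by taking $c$ at time $k+1$ to be the indicator vector of $S_k$.

On a passing rollout, the state at time $k+1$ is forced and depends only on $S_{k+1},\dots,S_{T-2}$. By Lemma 1, the input drawn there must satisfy
$$c\ge0,\qquad\sum_ic_i\le j,\qquad c_i\ge1/\rho\quad(i\in S_k).$$
Let $P_k$ be the probability of these conditions at that state. By the Markov property, the rollout passes with probability at most $\prod_kP_k$.

The first two conditions allow at most $\rho j\le m/2$ coordinates with $c_i\ge1/\rho$. Hence
$$\mathbb E[P_k\mid S_{k+1},\dots,S_{T-2}]\le2^{-j}.$$
Since $P_k$ does not depend on earlier subsets, we can average over $S_1,S_2,\dots$ in that order. The resulting bound is $2^{-j(T-2)}$.

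*Part 2.* Use one switch on $w$ with output $o$, and one switch on $p$ with output $o'$. Set
$$q^+=o,\qquad p^+=o'+c\,d,\qquad|q|\le c\le1,\qquad|p|\le1 .$$
Put $W=\lceil2\rho^2\rceil$. Among the times $2,\dots,T-1$, take $J=\lfloor(T-2)/W\rfloor$ consecutive windows of length $W$. The second switch has bit 0 at the first time of each window and bit 1 at its other times. Thus $p$ accumulates $c_kd_k$ over each window.

Draw an independent uniform time $t_n$ in each window $n$, and give the first switch a 1 at each time $t_n-1$. RMPC passes with $c=1$ at the times $t_n$ and $c=0$ otherwise.

By Lemma 1, a passing rollout has $c_{t_n}\ge1/\rho$. Moreover, its values of $c$ from $t_n$ to the end of the window are nonnegative and sum to at most $\rho$. Let $P_n$ be the probability of these conditions at the forced states. From time $t_n$ to the end of the window, those states depend only on the time and on $t_{n+1},\dots,t_J$.

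Fix these later times, and draw one input at each of the $W$ corresponding states. At most $\rho^2$ values of $t_n$ can satisfy the conditions, because each contributes at least $1/\rho$ to the sum for the earliest one. Consequently,
$$\mathbb E[P_n\mid t_{n+1},\dots,t_J]\le\rho^2/W\le1/2 .$$
Averaging $\prod_nP_n$ in order, as in part 1, gives the bound $2^{-J}$. ∎

## VII. Examples

Theorem 1 departs from [1] in two ways: the policy knows the prediction step, and it minimizes a barrier cost. The following examples explain both changes.

### A. Stationary Policies

Use one switch on $w$, together with
$$q^+=o,\qquad r^+=c,\qquad|q|\le c\le1,\qquad|c-r|\le\kappa^1,\qquad0\le r\le1 .$$
Add the condition $r=0$ to the target.

**Proposition 1.** *For every $T\ge4$, no deterministic stationary policy achieves a finite price on this system.*

*Proof.* Use the word $(0,1,0,\dots,0)$ and any first input $c_0=\theta\in[0,1]$. RMPC passes with $c_1=\theta$, $c_2=1$ and $c_k=0$ afterward.

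On a passing rollout, $\kappa^1=0$ at time 1, which forces $c_1=\theta$. The state $z_2$ therefore has $r=\theta$ and all other coordinates zero. By Lemma 1, a policy achieving price $\rho$ must choose $c\ge1/\rho$ in every state of this form. The state $z_{T-1}$ also has this form. Hence $r_T\ge1/\rho$, which violates the target constraint. ∎

### B. The Optimal Reach-Avoid Policy

Let $M>2$, $x=(r,w,q)$, $\mathcal U=[0,1]^2$ and $\mathcal D=[-\frac12,\frac12]$. Consider
$$r^+=(2-u^1-u^2)/8,\qquad w^+=d,\qquad q^+=M(w-u^1+u^2).$$
A translation of $r$ puts this in the form (1). The state and target sets are $\mathcal X=\{h\le0\}$ and $\mathcal R=\{l\le0\}$, where
$$h(x)=\|x\|_\infty-1,\qquad l(x)=\max\{h(x),\,r-\tfrac14\}.$$
The feedback $u=\frac12(1+w,1-w)$ makes $\mathcal R$ robustly invariant. With this feedback as tube controller, the constant policy $(\frac12,\frac12)$ achieves price 1.

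The policy iteration of [1] solves
$$V=(1-\gamma)\max\{l,h\}+\gamma\max\Big\{h,\ \min\big\{l,\ \min_u\max_dV(x^+)\big\}\Big\}. \tag{9}$$

**Proposition 2.** *Let $0<\gamma<1$, $T\ge2$ and $2/M<\varepsilon\le1$. Take any policy that is optimal in (9), for either $\mathcal D$ or $\varepsilon\mathcal D$. Its rollout fails at scale $\varepsilon$ from every pair in $\mathcal X\times\mathcal U$ whose nominal successor has $r>0$ and $|q|\le3/4$. These pairs form a positive-volume subset of $\mathcal A^{\rm mpc}$.*

*Proof.* Since $l\ge h$, equation (9) gives $V\le l$. All successors have $r\ge0$, and $l\ge-1/4$ there. Iterating (9) from $l$ shows that $V\ge-1/4$ on $\{r\ge0\}$. Hence
$$V\ge(1-\gamma)l-\gamma/4>-1/4\qquad\text{whenever }r>0 .$$

At the stated successor $z_1$, we have $w=0$ and $h\le-1/4<l$. The input $(1,1)$ leads to $(0,d,0)$, whose value is $-1/4$. Every other input leads to $r>0$. Thus $(1,1)$ is the unique optimal input at $z_1$.

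Suppose the rollout passes. Since $(1,1)$ is a vertex of $\mathcal U$, Lemma 1 forces the perturbed input at time 1 to equal it. Taking $d_0=\varepsilon/2$ then gives $q_2=M\varepsilon/2>1$, a contradiction.

The stated pairs contain an open set, and the constant policy passes from all of them at scale 1. ∎

## VIII. Conclusion

Replacing RMPC's nominal trajectory by a state-feedback rollout has a cost that training cannot remove. For linear systems with polytopic constraints and additive disturbances, the best worst-case price of a continuous step-dependent policy is $\Theta(n_cT)$, and a logarithmic barrier attains it. Maximum-entropy sampling attains the optimal exponential order in the number of rollouts, for prices between 2 and a constant fraction of $n_u$. These limits concern conservativeness and leave the safety guarantee of [1] intact. They can be avoided by giving the generator the initial pair at every step, since it can then reproduce the RMPC plan.

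Two gaps remain. For discontinuous deterministic policies, our additive bounds differ by a factor of order $\log T$. For continuous policies and an affine disturbance gain, the worst-case price lies between orders $n_cT$ and $n_cT^2$.
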